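\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thme}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}
\title{Sharp Noise-Amplification Exponents for Event-Triggered and Self-Triggered Boundary Control of a Class of Strongly Unstable Parabolic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the exponential order of the noise amplification that is unavoidable when a 1-D constant-coefficient reaction-diffusion PDE is stabilized with one boundary sensor and one Robin actuator. The results are asymptotic as $\kappa=\sqrt{\lambda/\varepsilon}\to\infty$, where $\lambda$ is the reaction coefficient, the diffusivity $\varepsilon$ is fixed, and the Robin coefficient grows subexponentially in $\kappa$. We admit every deterministic causal controller whose sensor readings and input updates have minimal dwell-times $\sigma_1/\lambda$ and $\sigma_2/\lambda$, for fixed $\sigma_1,\sigma_2\geq0$. The instants may be chosen adaptively, and a zero dwell-time means continuous operation. We prove that the least gain from the noise amplitude to the spatial $L^2$ norm is $\exp(E\kappa+o(\kappa))$, with an explicit exponent $E$. Collocated sensing is exponentially worse than anti-collocated sensing for all $\sigma_1,\sigma_2$. In continuous operation the exponents are $1.587\ldots$ and $1.330\ldots$, while those of the continuous-time backstepping designs with heat-equation targets are at least $2$ and $\sqrt3$. For $\sigma_1,\sigma_2>0$ and both sensor locations, we construct observer-based periodic event-triggered and self-triggered controllers that use only sampled measurements, are globally exponentially input-to-state stabilizing, and attain the optimal exponent.
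\end{abstract}

\section{Introduction}
In event-triggered control, the input is held until a triggering rule requests a new value \cite{heemels}. The rule may be monitored continuously (\textit{continuous-time event-triggered control, CETC}), evaluated on a clock (\textit{periodic event-triggered control, PETC}), or replaced by a waiting time computed at each event (\textit{self-triggered control, STC}). An implementable rule has a \textit{minimal dwell-time (MDT)} between events. CETC designs for reaction-diffusion PDEs are found in \cite{espitia,katz,anti,col}. Rathnayake and Diagne \cite{source} converted the observer-based backstepping designs of \cite{anti,col} into a PETC whose period can be as long as the MDT, and into an STC. Their observer needs a continuous measurement, and their STC is local and restricted to collocated sensing. Later work introduced performance barriers \cite{barrier} and treated general semigroups with bounded input and output operators \cite{baloul}.

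These works start from a particular feedback and give sufficient conditions for its implementation. They leave three design questions open. What must be paid for a prescribed dwell-time, whatever the feedback? Is anything lost when a CETC is replaced by a PETC or an STC with the same MDT? Which of the two sensor locations in \cite{source} is preferable? Nominal stability cannot decide these questions, because both configurations can be stabilized with any dwell-time (Theorem \ref{tup}). We decide them for the amplification of measurement noise, at the exponential scale, when the coefficients are constant and the reaction is strong (Assumption \ref{ass}).

The least noise gain over all admissible controllers, linear or not, is $\exp(E\kappa+o(\kappa))$, where $\kappa=\sqrt{\lambda/\varepsilon}$ and $E$ is given by \eqref{Ec} or \eqref{Ea}. The exponent increases strictly with the dwell-times, measured in units of $1/\lambda$. It is attained on a periodic clock when both dwell-times are positive, and approached otherwise, so event times chosen freely on the real line cannot lower it. It is strictly smaller when the sensor is at the end \textit{opposite} to the actuator. Finally, the continuous-time backstepping loops emulated in \cite{source} are exponentially far from optimal. For large $\kappa$ they are outperformed by a PETC and an STC that read the sensor and update the input at most once every $2/\lambda$ time units.

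The closest earlier results come from robust control. For a finite-dimensional linear plant, Glover \cite{glover} expressed the least $H^\infty$ gain from noise to input through a Hankel singular value, and Khargonekar and Poolla \cite{kp} showed that nonlinear time-varying controllers do not improve $H^\infty$ optima. The harm done by unstable zeros near unstable poles is classical \cite{fl}, and Leong and Doyle \cite{ld} used it to explain the role of the sensor location in stick balancing. For PDEs, the loss of stabilizability under growing instability was studied numerically in \cite{lb}, and upper bounds of the form $e^{C\sqrt\lambda}$ for backstepping kernels appear in \cite{cn}. We know of no earlier sharp exponent for the output-feedback problem, with or without dwell-times.

The proofs reduce the problem to a sum over the unstable modes. Its terms are positive under collocated sensing. They alternate under anti-collocated sensing, and a saddle-point analysis measures the cancellation. To handle adaptive event times, we round them to a clock so that the rounding errors have bounded partial sums, and we control the effect by convexity and by Descartes' rule of signs. Several ingredients are borrowed: Blaschke products in moment problems \cite{fr}, Chebyshev extremal functions \cite{be}, the use of the Harish-Chandra--Itzykson--Zuber formula \cite{iz} to estimate generalized Vandermonde determinants \cite{kt}, minimum-energy gains \cite{ks}, and triggering on a predicted Lyapunov decrease \cite{mazo}.

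\textit{Notation:} $\mathbb N=\{0,1,\dots\}$ and $\mathbb R_+=[0,\infty)$. The profile $u(\cdot,t)$ is written $u[t]$, $\Vert\cdot\Vert$ is the $L^2(0,1)$ norm, and $\Vert\cdot\Vert_\infty$ is the supremum over time of $|\cdot|$ or $\Vert\cdot\Vert$. We write $X\lesssim Y$ if $X\leq e^{o(\kappa)}Y$, where $o(\kappa)$ is uniform in time, indices, data and controller. We write $X\approx Y$ if $X\lesssim Y\lesssim X$. Constants $C$ do not depend on $\kappa$.

\section{Preliminaries and Problem Statement}
We study the plant
\begin{align}
u_t(x,t)&=\varepsilon u_{xx}(x,t)+\lambda u(x,t)+f(x,t),\quad x\in(0,1),\label{p1}\\
u_x(0,t)&=0\quad\text{or}\quad u(0,t)=0,\label{p2}\\
u_x(1,t)&=-qu(1,t)+U(t),\label{p3}\\
y(t)&=u(x_s,t)+w(t),\label{p4}
\end{align}
with $\varepsilon,\lambda,q>0$, $u[0]\in L^2(0,1)$, a bounded measurable noise $w$, and a disturbance $f\in L^\infty(\mathbb R_+;L^2(0,1))$. Solutions are understood in the mild sense. The \textit{collocated} configuration is $x_s=1$, with either condition in \eqref{p2}. The \textit{anti-collocated} configuration is $x_s=0$, with the Neumann condition.

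\begin{dfn}\label{def}
For $h_1,h_2\geq0$, the class $\mathcal C(h_1,h_2)$ consists of the deterministic controllers with the following properties.
\begin{enumerate}
\item They read $y$ at instants at least $h_1$ apart. Continuous reading is allowed if $h_1=0$.
\item They hold $U$ constant between updates at least $h_2$ apart, the first being at $t=0$. Any locally bounded measurable input is allowed if $h_2=0$.
\item All input values and all instants depend causally on the readings alone, and the closed loop has a unique solution on every interval $[0,T]$.
\end{enumerate}
The noise gain of a controller is the infimum of those $G\geq0$ for which there is $\beta<\infty$ such that
\begin{equation}\label{gain}
\sup_{t\geq0}\Vert u[t]\Vert\leq\beta+G\Vert w\Vert_\infty\quad\text{for all }w,\text{ whenever }\Vert u[0]\Vert\leq1\text{ and }f=0.
\end{equation}
The infimum of the noise gains over $\mathcal C(h_1,h_2)$ is denoted by $G^*(h_1,h_2)$.
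\end{dfn}

A CETC with MDT $\tau$ belongs to $\mathcal C(0,\tau)$, whatever its observer, feedback and triggering function. An STC with MDT $\tau$ whose sensor sleeps between events belongs to $\mathcal C(\tau,\tau)$. Property \eqref{gain} is weaker than input-to-state stability with a linear gain. The constant $\beta$ leaves room for dither and for the initial value of a dynamic trigger.

\begin{ass}\label{ass}
The diffusivity $\varepsilon$ is fixed and $\kappa=\sqrt{\lambda/\varepsilon}\to\infty$. The coefficient $q$ may depend on $\kappa$, with $\ln(1+q)=o(\kappa)$. The dwell-times are $h_i=\sigma_i/\lambda$, with fixed $\sigma_1,\sigma_2\geq0$.
\end{ass}

This covers a fixed $q$, and also $q$ of order $\kappa^2$, as needed for the designs in \cite{source}.

The eigenvalues of the plant are $\mu_n=\lambda-\varepsilon\omega_n^2$, $n\geq1$, where $(n-1)\pi<\omega_n<n\pi$ and $\omega_{n+1}-\omega_n>\pi/2$. The orthonormal eigenfunctions $\phi_n$ are multiples of $\cos\omega_nx$ or $\sin\omega_nx$, with amplitudes in $[1,\sqrt2]$. The coefficients $u_n=\langle u,\phi_n\rangle$ obey
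\begin{equation}\label{mode}
\dot u_n=\mu_nu_n+b_nU+\langle f,\phi_n\rangle,\qquad b_n=\varepsilon\phi_n(1).
\end{equation}
Put $c_n=\phi_n(x_s)$ and $r_n=b_nc_n$. Since $|\phi_n(1)|\geq\omega_n(\omega_n^2+q^2)^{-1/2}\geq1/(2+2q)$, we have $|b_n|\approx|c_n|\approx1$.

Let $\gamma=\sqrt{(s-\lambda)/\varepsilon}$, and let $e(x;s)$ be $\cosh\gamma x$ in the Neumann case and $\gamma^{-1}\sinh\gamma x$ in the Dirichlet case. The transfer function from $U$ to $u(x,\cdot)$ is $e(x;s)/D(s)$, where
\begin{equation}\label{D}
D(s)=e_x(1;s)+qe(1;s),\qquad\text{so that}\qquad r_n=e(x_s;\mu_n)/D'(\mu_n).
\end{equation}
The function $D$ is entire of order $1/2$, and its zeros are the $\mu_n$, all simple. In the collocated case $r_n>0$. In the anti-collocated case $1/r_n=D'(\mu_n)$.

We call $a<\mu_1$ a \textit{cut} if its distance to every $\mu_n$ is at least $\varepsilon$. The eigenvalues are more than $4\varepsilon$ apart, so each closed interval of length $2\varepsilon$ below $\mu_1$ contains a cut. Given a cut, let $\nu_n=\mu_n-a$, let $p$ be the number of positive $\nu_n$, and define
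\begin{equation}\label{B}
B_h(s)=\prod_{m=1}^p\frac{\sinh\big(h(s-a-\nu_m)/2\big)}{\sinh\big(h(s-a+\nu_m)/2\big)}.
\end{equation}
Here and below, formulas at $h=0$ or $\sigma=0$ are defined by their limits. We have $|B_h|=1$ on $\Re s=a$, and $B_h'(\mu_n)$ has the sign $(-1)^{n-1}$. For $h>0$, $B_h$ is a rational function of $e^{sh}$ with $B_h(\infty)=\exp(-h\sum_{m\leq p}\nu_m)$.

The exponents are built from the potential
\begin{equation}\label{g}
g_\sigma(z)=\frac1\pi\int_0^1\ln\left|\frac{\sinh\big(\sigma(z+1-\xi^2)/2\big)}{\sinh\big(\sigma(z-1+\xi^2)/2\big)}\right|d\xi .
\end{equation}
We set $E=E_c$ in the collocated case and $E=E_a$ in the anti-collocated case, where
\begin{align}
E_c(\sigma_1,\sigma_2)&=g_{\sigma_1}(1)+g_{\sigma_2}(1),\label{Ec}\\
E_a(\sigma_1,\sigma_2)&=\min_{\rho\geq0}\big\{\rho+g_{\sigma_1}(1+\rho^2)+g_{\sigma_2}(1+\rho^2)\big\}.\label{Ea}
\end{align}

\begin{prop}\label{pexp}
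For all $\sigma,\sigma_1,\sigma_2\geq0$:
\begin{enumerate}
\item[R1:] $g_\sigma$ is increasing on $[0,1]$.
\item[R2:] The minimum in \eqref{Ea} is attained at a unique $\rho_*>0$, where the second derivative is positive. Moreover, $g_{\sigma_1}(1)\leq E_a<E_c$.
\item[R3:] $E_a$ and $E_c$ are continuous, strictly increasing in each $\sigma_i$, and at least $2(\sigma_1+\sigma_2)/(3\pi)$.
\end{enumerate}
\end{prop}
\noindent See Appendix-A for the proof.

\section{The Optimal Noise Gain and Its Attainment by PETC and STC}

\subsection{A Lower Bound for Every Triggering Mechanism}

\begin{thme}[Results under arbitrary triggering]\label{tlow}
Under Assumption \ref{ass}, in either configuration, $G^*(h_1,h_2)\gtrsim e^{\kappa E(\sigma_1,\sigma_2)}$.
\end{thme}
\noindent See Appendix-B for the proof.

\subsection{Periodic Event-triggered and Self-triggered Control}
Suppose that $\mu_1>0$ and $h_1,h_2>0$. Fix a decay rate $\alpha>0$ and a cut $a\in[-\alpha-3\varepsilon,-\alpha-\varepsilon]$.

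The observer state $\hat u$ starts from zero and follows \eqref{p1}-\eqref{p3} with $f=0$ between readings. At $t=jh_1$, $j\geq1$, it is corrected by
\begin{equation}\label{obs}
\hat u[t]=\hat u[t^-]+h_1\iota_j\sum_{n=1}^pv_n\phi_n,\qquad v_n=\frac1{c_nB_{h_1}'(\mu_n)},\qquad \iota_j=B_{h_1}(\infty)\big(y(t)-\hat u(x_s,t^-)\big).
\end{equation}
Let $\hat X(t)\in\mathbb R^p$ collect the first $p$ coefficients of $\hat u[t]$, and let $A=\operatorname{diag}(\mu_1,\dots,\mu_p)$ and $b=(b_1,\dots,b_p)^\top$. Let $Z(\theta;X,V)$ be the solution at time $\theta$ of $\dot Z=AZ+bV$, $Z(0)=X$, for a constant $V$. Define a norm on $\mathbb R^p$ by
\begin{equation}\label{norm}
|X|_*^2=\min\Big\{\sum_{j\geq0}e^{-2ajh_2}V_j^2:\ X+\sum_{j\geq0}V_j\int_{jh_2}^{(j+1)h_2}e^{-At}b\,dt=0\Big\}.
\end{equation}
The $p$ constraints are continuous and linearly independent, so the minimizer is unique and linear in $X$. Its first entry $V_0$ is denoted by $KX$. The control law is
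\begin{equation}\label{law}
U(t)=K\hat X(t_j),\qquad t\in[t_j,t_{j+1}),\quad t_0=0.
\end{equation}
With $\eta=\alpha+\varepsilon/2$ and a design parameter $m_0\geq0$, the triggering function is
\begin{equation}\label{Gam}
\Gamma(t,\theta,V)=|Z(\theta;\hat X(t),V)|_*-e^{-\eta\theta}|\hat X(t)|_*-m_0e^{-\alpha t}.
\end{equation}
The PETC generates its events by
\begin{equation}\label{petc}
t_{j+1}=\inf\big\{t\in h_2\mathbb N:\ t>t_j,\ \Gamma(t,h_2,K\hat X(t_j))>0\big\}.
\end{equation}
The STC uses a fixed integer $N\geq1$ and the rule
\begin{equation}\label{stc}
t_{j+1}=t_j+\max\big\{\theta\in\{h_2,2h_2,\dots,Nh_2\}:\ \Gamma(t_j,\theta,K\hat X(t_j))\leq0\big\}.
\end{equation}

\begin{thme}[Results under PETC and STC]\label{tup}
Let $\mu_1>0$ and $h_1,h_2>0$. In either configuration, apply \eqref{obs}-\eqref{Gam} with \eqref{petc} or \eqref{stc} to the plant \eqref{p1}-\eqref{p4}. Then:
\begin{enumerate}
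\item[R1:] The controller is well defined and belongs to $\mathcal C(h_1,h_2)$.
\item[R2:] There are $M,G>0$, independent of $u[0],m_0,w,f$, such that for all $t\geq0$
\begin{equation}\label{iss}
\Vert u[t]\Vert+\Vert\hat u[t]\Vert\leq Me^{-\alpha t}\big(\Vert u[0]\Vert+m_0\big)+G\big(\Vert w\Vert_\infty+\Vert f\Vert_\infty\big).
\end{equation}
\item[R3:] Under Assumption \ref{ass}, with $\alpha$ and $N$ fixed, one can take $G\lesssim e^{\kappa E(\sigma_1,\sigma_2)}$.
\end{enumerate}
\end{thme}
\noindent See Appendix-C for the proof.

\begin{rmk}\rm
For $m_0=0$ and without perturbations, \eqref{iss} gives global exponential stability. Unlike the STC of \cite{source}, the rule \eqref{stc} needs no bound on the initial state, no collocation, no continuous measurement and no lower bound on $q$. The constant $M$ depends on $\kappa$ and is not optimized.
\end{rmk}

\begin{thme}[Optimal noise gain]\label{tmain}
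Under Assumption \ref{ass}:
\begin{enumerate}
\item[R1:] In either configuration, $\displaystyle\lim_{\kappa\to\infty}\kappa^{-1}\ln G^*(h_1,h_2)=E(\sigma_1,\sigma_2)$.
\item[R2:] The collocated optimum exceeds the anti-collocated one by the factor $\exp\big((E_c-E_a)\kappa+o(\kappa)\big)$, and $E_c-E_a>0$.
\item[R3:] If $\sigma_2>0$ and $\delta>0$, then for large $\kappa$ the class $\mathcal C(h_1,h_2)$ contains a PETC and an STC with events in $h_2\mathbb N$ whose noise gains are at most $e^{\delta\kappa}G^*(h_1,h_2)$.
\end{enumerate}
\end{thme}
\noindent\textbf{Proof.} For $\sigma_1,\sigma_2>0$, combine Theorems \ref{tlow} and \ref{tup} with Proposition \ref{pexp}. If some $\sigma_i=0$, apply Theorem \ref{tup} with a small positive value in its place. The resulting controller lies in $\mathcal C(h_1,h_2)$, and $E$ is continuous. \eop

\begin{rmk}\rm
The conversion in \cite{source} turns one particular CETC with MDT $\tau$ into a PETC with period $\tau$. For $\tau=\sigma_2/\lambda$, statement R3 with $\sigma_1=0$ shows that PETCs with period $\tau$ come arbitrarily close to the best noise exponent of \textit{all} CETCs with MDT $\tau$. This concerns minimal dwell-times. We make no claim about average dwell-times.
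\end{rmk}

\subsection{Comparison with Backstepping}

\begin{thme}[Results under backstepping]\label{tbs}
Let Assumption \ref{ass} hold with $q>\lambda/(2\varepsilon)+1/2$. Take the backstepping observer and control gain $k$ of \cite{anti} (anti-collocated) or \cite{col} (collocated, Dirichlet condition at $x=0$). Drive the observer by $y$ from $\hat u[0]=0$, and apply $U(t)=\int_0^1k(x)\hat u(x,t)dx$ continuously. The noise gain is $\gtrsim e^{\sqrt3\kappa}$ in the first case and $\gtrsim e^{2\kappa}$ in the second.
\end{thme}
\noindent See Appendix-D for the proof.

\section{Numerical Values of the Exponents}
For $\sigma=0$, direct integration of \eqref{g} gives
\begin{equation*}
g_0(1+\rho^2)=\frac1\pi\Big(\sqrt{2+\rho^2}\,\ln\frac{\sqrt{2+\rho^2}+1}{\sqrt{2+\rho^2}-1}-2\rho\arctan\frac1\rho\Big).
\end{equation*}
Hence $E_c(0,0)=\frac{4\sqrt2}\pi\ln(1+\sqrt2)=1.587\ldots$, and numerical minimization gives $E_a(0,0)=1.330\ldots$, with $\rho_*$ close to $0.55$.

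The function $S(x)=\ln(x^{-1}\sinh x)$ satisfies $S'(x)\leq x/3$ for $x\geq0$. Therefore $g_\sigma(z)\leq g_0(z)+\sigma^2z/(9\pi)$ for $z\geq1$. This bound, with $\rho=1/2$ in \eqref{Ea}, yields the middle row of the following table. The entries are evaluations of formulas, not simulation results.

\begin{center}
\begin{tabular}{lcc}
\hline
Exponent of the noise gain & Anti-collocated & Collocated\\
\hline
Optimum in continuous operation & $1.330\ldots$ & $1.587\ldots$\\
PETC \eqref{petc} or STC \eqref{stc}, $h_1=h_2=2/\lambda$ & $<1.69$ & $<1.88$\\
Continuous-time backstepping & $\geq1.732$ & $\geq2$\\
\hline
\end{tabular}
\end{center}

\section{Conclusions}
For constant-coefficient reaction-diffusion PDEs with strong reaction, we have found the exact exponent of the least noise gain under prescribed minimal dwell-times for sensing and actuation. For positive dwell-times it is attained by globally stabilizing PETC and STC designs, and no adaptive choice of event times improves it. The exponent favors anti-collocated sensing, and it shows that the backstepping loops considered here are exponentially suboptimal. The subexponential factors, interior sensors, variable coefficients and average dwell-time constraints remain open.

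\section*{Appendix}

\noindent\textbf{A. Proof of Proposition \ref{pexp} and Asymptotics of a Spectral Sum}

Throughout this part, $c=1-\xi^2$. For $z=1-x^2$ with $x\in[0,1]$,
\begin{equation*}
\pi g_\sigma(z)=\int_0^1\Big(\ln\frac{\sinh(\sigma(z+c)/2)}{\sigma/2}-S\big(\sigma(z-c)/2\big)\Big)d\xi-(1-x)\ln(1-x)-(1+x)\ln(1+x)+2.
\end{equation*}
The integrand increases with $z$, because $|S'|<1<\coth$. The remaining terms decrease with $x$. This proves R1.

Differentiating \eqref{g} and substituting $\xi=\rho x$ gives
\begin{equation*}
\frac{d}{d\rho}g_\sigma(1+\rho^2)=-\frac2\pi\int_0^{1/\rho}\frac{Y}{\sinh Y}\cdot\frac1{\cosh Y+\coth\big(\sigma(1-\rho^2x^2)\big)\sinh Y}\cdot\frac{dx}{1+x^2},\qquad Y=\frac{\sigma\rho^2(1+x^2)}2 .
\end{equation*}
The product of the first two factors lies in $[0,1]$, tends to $1$ as $\rho\to0$, has a negative $\rho$-derivative, and vanishes at $x=1/\rho$. This is also true for $\sigma=0$. Thus $g_\sigma(1+\rho^2)$ has a positive second derivative in $\rho>0$, and its slope rises from $-1$ to $0$. The function minimized in \eqref{Ea} therefore starts at $E_c$, with a slope that rises from $-1$ to $1$. Also, $\rho+g_{\sigma_1}(1+\rho^2)$ is increasing and $g_{\sigma_2}\geq0$. This proves R2.

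For $z\geq1$, the integrand in \eqref{g} is at least $\sigma c$. It increases strictly with $\sigma$, because $x\coth x$ is increasing. The function $g_\sigma(z)$ is jointly continuous and $\rho_*\leq E_c$. This proves R3. \eop

Both bounds on the gain rest on the next lemma. Let $\bar\sigma=\max(\sigma_1,\sigma_2)$ and $\Sigma=\{\Re z\geq0,\ \bar\sigma|\Im z|\leq\pi\}$. Use the variable $z=(s-a)/(\lambda-a)$, let $z_n=\nu_n/(\lambda-a)$, and put
\begin{equation}\label{J}
J[F]=\sum_{n=1}^p\frac{F(z_n)}{r_nB_{h_1}'(\mu_n)B_{h_2}'(\mu_n)}.
\end{equation}

\begin{lem}\label{lsum}
Let Assumption \ref{ass} hold and let the cut $a$ stay bounded.
\begin{enumerate}
\item[(i)] $1/|B_{h_i}'(\mu_n)|\approx e^{\kappa g_{\sigma_i}(z_n)}$ for $n\leq p$.
\item[(ii)] There is a compact $\mathcal K\subset\Sigma$, independent of $\kappa$, such that $|J[F]|\lesssim e^{\kappa E}\max_{\mathcal K}|F|$ uniformly over all $F$ holomorphic near $\Sigma$.
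\item[(iii)] If entire functions $F_\kappa$ are nonnegative at $z_1,\dots,z_p$ and converge locally uniformly to a function that is positive on $[1,\infty)$, then $|J[F_\kappa]|\approx e^{\kappa E}$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lsum}.} We have $z_m=1-\xi_m^2$ with $\xi_m=\omega_m\sqrt{\varepsilon/(\lambda-a)}$, and
\begin{equation*}
\frac1{|B_h'(\mu_n)|}=\frac{2\sinh h\nu_n}{h}\prod_{m\neq n}\frac{\sinh(h(\nu_n+\nu_m)/2)}{\sinh(h|\nu_n-\nu_m|/2)} .
\end{equation*}
The logarithm of the product, divided by $\kappa$, is a Riemann sum for $g_\sigma(z_n)$ with mesh $(\pi+o(1))/\kappa$. The integrand has only the singularities of $\ln|\xi\pm\xi_n|$ and $\ln(z_n+1-\xi^2)$. The nodes are $1/(C\kappa)$-separated and $z_p\geq1/(C\kappa^2)$. Hence the nodes within distance $\delta$ of a singularity contribute $O(\delta\ln(1/\delta))+o(1)$, uniformly in $n$. This gives (i). In the same way, $\kappa^{-1}\ln|1/B_{h_i}|\to g_{\sigma_i}$ locally uniformly on $\Sigma\setminus[0,1]$.

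In the collocated case, all denominators in \eqref{J} are positive, $p\leq C\kappa$, and $z_1\to1$. Statements (ii) and (iii) follow from (i) and R1 of Proposition \ref{pexp}, with $\mathcal K=[0,1]$.

In the anti-collocated case, $1/r_n=D'(\mu_n)$. The residue theorem gives
\begin{equation}\label{cont}
J[F]=\frac{\lambda-a}{2\pi i}\oint\frac{F(z)D(s)}{B_{h_1}(s)B_{h_2}(s)}\,dz
\end{equation}
for large $\kappa$ and any contour in $\Sigma$ that winds once around $(0,1]$. Since $|D|\leq(|\gamma|+q)e^{\Re\gamma}$, the relevant phase is
\begin{equation*}
\varphi(z)=\Re\sqrt{z-1}+g_{\sigma_1}(z)+g_{\sigma_2}(z).
\end{equation*}
It is continuous on $\Sigma^+=\Sigma\cap\{\Im z\geq0\}$, harmonic in the interior, and tends to infinity with $|z|$. By Proposition \ref{pexp}, $z_*=1+\rho_*^2$ is a nondegenerate saddle of height $E$, and $\varphi\geq E$ on $[1,\infty)$. Thus $\varphi$ decreases strictly along a short vertical segment from $z_*$ to a point $z^\dagger$ above it.

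Fix $E'\in(\varphi(z^\dagger),E)$, and let $\Omega$ be the component of $\{z\in\Sigma^+:\varphi<E'\}$ that contains $z^\dagger$. It contains a local minimizer of $\varphi$ on $\Sigma^+$. We claim that this point lies on the imaginary axis. It is not an interior point, by harmonicity, and it is not in $[1,\infty)$. To exclude the other sides, write $z=x+i\upsilon$ and note that
\begin{equation*}
\partial_\upsilon\Re\sqrt{z-1}=\frac1\pi\int_0^\infty\frac{\upsilon\,d\xi}{|z-c|^2},\qquad
0\leq\partial_\upsilon\ln\Big|\sinh\frac{\sigma z}2\Big|=\frac\sigma2\,\frac{\sin\sigma\upsilon}{\cosh\sigma x-\cos\sigma\upsilon}\leq\frac\upsilon{|z|^2}.
\end{equation*}
The inequalities hold for all real $x$ when $\upsilon>0$ and $\sigma\upsilon\leq\pi$. They follow from the half-angle formulas, $\sin\theta\leq\theta\leq\tan\theta$, and $|\sinh\theta|\geq|\theta|$. Applying them at $z\pm c$, we get
\begin{equation*}
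\partial_\upsilon\big(\Re\sqrt{z-1}+g_{\sigma_i}\big)>0\quad\text{on }\Sigma^+\setminus\mathbb R,\qquad i=1,2.
\end{equation*}
On the top side $\bar\sigma\upsilon=\pi$, if there is one, $\partial_\upsilon g_{\bar\sigma}=0$. So $\partial_\upsilon\varphi>0$ there, which excludes a minimizer. Across $(0,1)$, each function $\Re\sqrt{z-1}+g_{\sigma_i}$ is harmonic and even in $\upsilon$. Hence $\partial_\upsilon\varphi\to-1/(2\sqrt{1-x})<0$ as $\upsilon\downarrow0$, which excludes $(0,1)$. The claim is proved.

Since $\Omega$ is connected and relatively open, a polygonal path in $\Omega\setminus\mathbb R$ joins $z^\dagger$ to some $i\upsilon_0$ with $\upsilon_0>0$. On the segment $[0,i\upsilon_0]$ we have $|B_{h_i}|=1$ and $\Re\sqrt{z-1}\leq\varphi(i\upsilon_0)<E'$. Let $\mathcal K$ be the path $z_*\to z^\dagger\to i\upsilon_0\to0$, closed by its mirror image. Estimating \eqref{cont} on $\mathcal K$ proves (ii).

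For (iii), the part of $\mathcal K$ outside the vertical segment through $z_*$ contributes $\lesssim e^{\kappa E'}$. Near $z_*$ we have $2D=(\gamma+q)e^\gamma(1+o(1))$, and so $D/(B_{h_1}B_{h_2})=e^{\kappa\Phi_\kappa}$. Here $\Phi_\kappa$ is holomorphic, real on the real axis, and converges uniformly to a function $\Phi$ with $\Re\Phi=\varphi$. Hence $\Phi_\kappa$ has a real critical point $z_\kappa\to z_*$. Translate the vertical segment to $z_\kappa$; the two horizontal connectors contribute $\lesssim e^{\kappa E'}$. By Laplace's method, the integral over the translated segment is
\begin{equation*}
i\,F_\kappa(z_\kappa)\,e^{\kappa\Phi_\kappa(z_\kappa)}\sqrt{\frac{2\pi}{\kappa\Phi''(z_*)}}\,(1+o(1)).
\end{equation*}
Since $\Phi_\kappa(z_\kappa)\to E$, statement (iii) follows. \eop

\medskip
\noindent\textbf{B. Proof of Theorem \ref{tlow}}

Take a cut $a\in[\varepsilon,3\varepsilon]$ and $\kappa$ so large that $p\geq2$. Let $\mathcal E$ be the space of sums $\Psi(t)=\sum_{n\leq p}A_ne^{-\nu_nt}$. We use Descartes' rule \cite{be}: a real exponential sum with $m$ nonzero terms has at most $m-1$ real zeros, counted with multiplicity, and its coefficients alternate in sign if it has that many. Besides the $A_l$, we use the coordinates
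\begin{equation}\label{newt}
Q_l(\Psi)=(T_l\Psi)(0)=\sum_{n\geq l}A_n\prod_{i<l}(\mu_n-\mu_i),\qquad T_l=\prod_{i<l}\Big(-\frac d{dt}-\nu_i\Big),\qquad 1\leq l\leq p.
\end{equation}
Newton's interpolation formula inverts this relation:
\begin{equation}\label{inv}
A_n=\sum_{l\geq n}Q_l\prod_{i\leq l,\,i\neq n}(\mu_n-\mu_i)^{-1}.
\end{equation}

An \textit{$h$-schedule} is a maximal subset of $\mathbb R_+$ whose points are at least $h$ apart. The only $0$-schedule is $\mathbb R_+$. Put $\mathcal G(h)=h\mathbb N$ for $h>0$ and $\mathcal G(0)=\mathbb R_+$. The next two lemmas compare an arbitrary schedule with a slightly faster clock.

\begin{lem}\label{lround}
Let $h=\sigma/\lambda$ and $h'=\sigma'/\lambda$, where $0<\sigma'<\sigma$ or $\sigma'=\sigma=0$. For each $h$-schedule $\mathcal T$ there is $\Psi\in\mathcal E$, with $|\Psi|\leq1$ on $\mathcal T$, such that every $\Psi^*\in\mathcal E$ with $|\Psi^*|\leq1$ on $\mathcal G(h')$ satisfies
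\begin{equation}\label{dom}
|A_l(\Psi^*)|\leq Cp^4(-1)^{l-1}A_l(\Psi),\qquad|Q_l(\Psi^*)|\leq Cp^4Q_l(\Psi),\qquad1\leq l\leq p.
\end{equation}
The constant $C$ depends only on $\sigma$ and $\sigma'$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lround}.}
\textit{Step 1: signs.} Let $\psi\in\mathcal E$ have $A_1>0$ and $p-1$ distinct zeros in $\mathbb R_+$. Then $(-1)^{l-1}A_l>0$. The sum $T_l\psi$ has $p-l+1$ terms, and its first coefficient, which gives its sign at $-\infty$, is positive. By Rolle's theorem it has $p-l$ zeros in $\mathbb R_+$, and therefore no negative zero. Thus $Q_l(\psi)\geq0$.

Next, \textit{the ratio $Q_l/|A_l|$ does not decrease when one zero moves to the right without meeting another.} For $l=p$ the ratio is constant. For $l<p$, let the zero $t_*$ of $\psi$ be moved, giving $\bar\psi$, and normalize both sums by $A_l=(-1)^{l-1}$. The difference $d=\bar\psi-\psi$ lacks the $l$-th term and vanishes at the $p-2$ common zeros. If $m$ of these lie to the left of $t_*$, then $d(t_*)=\bar\psi(t_*)$ has the sign $(-1)^m$. So the common zeros are the only zeros of $d$, they are simple, and $d$ has the sign $(-1)^p$ at $+\infty$. By alternation, $A_{l+1}(d)$ has the sign $(-1)^{l+1}$. Thus $T_ld$ has $p-l$ terms, a positive first coefficient, and $p-l-1$ zeros in $\mathbb R_+$. Hence $Q_l(d)\geq0$, as asserted.

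\textit{Step 2: the extremal function.} Let $\Psi$ maximize $A_1$ subject to $|\Psi|\leq1$ on $\mathcal T$. Let $m$ be the largest length of a sequence $t_1<\dots<t_m$ in $\mathcal T$ with $\Psi(t_i)=(-1)^{i-1}$. Suppose that $m<p$. The finite set $\{t\in\mathcal T:|\Psi(t)|=1\}$ consists of a possible initial block where $\Psi=-1$, followed by $m$ blocks of alternating sign. Take a combination $\psi$ of the first $m+1$ exponentials with $A_1=1$ and a zero just before each of these $m$ blocks. Then $\psi\Psi<0$ on that set. So $\Psi+\delta\psi$ is feasible for small $\delta>0$, a contradiction.

We therefore have $p$ alternation points $t_1<\dots<t_p$. Let $L_i\in\mathcal E$ satisfy $L_i(t_j)=\delta_{ij}$. Then $\Psi=\sum_i(-1)^{i-1}L_i$, and Step 1 applies to each summand. Hence
\begin{equation}\label{cheb}
(-1)^{l-1}A_l(\Psi)=\sum_i|A_l(L_i)|,\qquad Q_l(\Psi)=\sum_i|Q_l(L_i)|.
\end{equation}
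If $h=0$, then \eqref{dom} follows from $\Psi^*=\sum_i\Psi^*(t_i)L_i$. Assume from now on that $h>0$.

\textit{Step 3: rounding.} The integers $n_j=\lfloor t_j/h'\rfloor$ increase strictly. Split them into maximal runs of consecutive integers. A run of length $\ell$ satisfies $(\ell-1)h<\ell h'$, so $\ell<\ell_0:=\sigma/(\sigma-\sigma')$.

On each run, set either $\tilde t_j=n_jh'$ throughout or $\tilde t_j=(n_j-1)h'$ throughout. The errors $\epsilon_j=t_j-\tilde t_j-h'$ lie in $[-h',0)$ under the first choice and in $[0,h')$ under the second. Proceed from left to right, and make the first choice exactly when the sum of the preceding errors is nonnegative. Different runs are separated by an unused integer, and the first run receives the first choice. Hence the $\tilde t_j$ are strictly increasing points of $h'\mathbb N$, and
\begin{equation}\label{rnd}
0\leq t_j-\tilde t_j<2h',\qquad\Big|\sum_{j\leq m}\epsilon_j\Big|\leq\ell_0h'\quad\text{for all }m.
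\end{equation}

\textit{Step 4: the effect of rounding.} For $m$ distinct exponents and $m$ times, the Harish-Chandra--Itzykson--Zuber formula \cite{iz} states that
\begin{equation*}
\big|\det[e^{-\nu_nt_j}]\big|=c_\nu\,I(t)\prod_{i<j}|t_j-t_i|,\qquad I(t)=\int_{\mathrm U(m)}\exp\Big(-\sum_{j,n}t_j|W_{jn}|^2\nu_n\Big)dW.
\end{equation*}
Here $dW$ is the Haar probability measure on the unitary group, and $c_\nu>0$ does not depend on the times. The function $\ln I$ is symmetric and convex, with partial derivatives in $[-\nu_1,0]$. At ordered times, $\partial_j\ln I$ is therefore nondecreasing in $j$. Summation by parts and \eqref{rnd} give
\begin{equation*}
\Big|\sum_j\epsilon_j\,\partial_j\ln I\Big|\leq2\nu_1(\ell_0+1)h'\leq2\sigma(\ell_0+1),
\end{equation*}
also when one time and one exponent are omitted. Integrating along the segment from $(\tilde t_j+h')_j$ to $(t_j)_j$, we see that $I$ changes by a bounded factor.

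By Cramer's rule, $|A_l(L_i)|$ is a quotient of two such integrals, times $\prod_{j\neq i}|t_j-t_i|^{-1}$, times a factor independent of the times. Shifting all the times by $-h'$ multiplies it by $e^{-\nu_lh'}\leq1$. The Lagrange basis $\tilde L_i$ of the points $\tilde t_j$ thus satisfies
\begin{equation*}
\frac{|A_l(\tilde L_i)|}{|A_l(L_i)|}\leq C\prod_{j\neq i}\frac{|t_j-t_i|}{|\tilde t_j-\tilde t_i|}\leq C\prod_{j\neq i}\Big(1+\frac2{|j-i|}\Big)\leq Cp^4 .
\end{equation*}
Now move the zeros $\tilde t_j$ of $\tilde L_i$ to $t_j$ one at a time, starting with the last. Step 1 gives $|Q_l(\tilde L_i)|\leq Cp^4|Q_l(L_i)|$ as well. Finally, $\Psi^*=\sum_i\Psi^*(\tilde t_i)\tilde L_i$, and \eqref{cheb} yields \eqref{dom}. \eop

\begin{lem}\label{lpair}
Let Assumption \ref{ass} hold. For $i=1,2$, fix $\sigma_i'$ as in Lemma \ref{lround}, and let $\Psi_i$ be the function which that lemma assigns to an arbitrary $h_i$-schedule. Then
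\begin{equation*}
[\Psi_1,\Psi_2]:=\sum_{n\leq p}\frac{\mu_n}{r_n}A_n(\Psi_1)A_n(\Psi_2)\gtrsim e^{\kappa E(\sigma_1',\sigma_2')}.
\end{equation*}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lpair}.} Let $h_i'=\sigma_i'/\lambda$ and
\begin{equation*}
\Psi_i^*(t)=\sum_{n\leq p}\frac{e^{-\nu_n(t+h_i')}}{B_{h_i'}'(\mu_n)}=\frac1{2\pi i}\oint\frac{e^{-(s-a)(t+h_i')}}{B_{h_i'}(s)}\,ds .
\end{equation*}
If $h_i'>0$ and $t\in h_i'\mathbb N$, integrate around the half-strip $\Re s\geq a$, $|\Im s|\leq\pi/h_i'$. The horizontal sides cancel by periodicity, so $|\Psi_i^*(t)|\leq1/h_i'$. If $h_i'=0$, integrate around the half-disc $\Re s\geq a$, $|s-a|\leq2p\nu_1$, on whose boundary $|1/B_0|\leq3$. In both cases $|\Psi_i^*|\lesssim1$ on $\mathcal G(h_i')$.

Apply Lemma \ref{lsum}(iii) to $F_\kappa=(s/\lambda)e^{-(s-a)(h_1'+h_2')}$, which converges to $ze^{-(\sigma_1'+\sigma_2')z}$. It gives $|[\Psi_1^*,\Psi_2^*]|\approx e^{\kappa E(\sigma_1',\sigma_2')}$. It remains to show that
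\begin{equation}\label{cmp}
|[\Psi_1^*,\Psi_2^*]|\lesssim[\Psi_1,\Psi_2].
\end{equation}
In the collocated case $\mu_n/r_n>0$, and \eqref{cmp} follows from the first inequality in \eqref{dom}.

In the anti-collocated case, insert \eqref{inv} and $1/r_n=D'(\mu_n)$. This gives
\begin{equation*}
[\Psi_1,\Psi_2]=\sum_{l,m\leq p}P_{lm}Q_l(\Psi_1)Q_m(\Psi_2),
\end{equation*}
and the same identity for $\Psi_1^*,\Psi_2^*$. For $m\leq l$, the number $P_{lm}=P_{ml}$ is the divided difference at $\mu_1,\dots,\mu_m$ of
\begin{equation*}
\frac{sD(s)}{\prod_{i\leq l}(s-\mu_i)}=C_l\,s\prod_{i>l}\Big(1+\frac{s-\mu_l}{\mu_l-\mu_i}\Big).
\end{equation*}
The equality is Hadamard's factorization, and $C_l>0$ because $D(s)>0$ for large real $s$. This function has nonnegative Taylor coefficients at $\mu_l>0$, and all the nodes are at least $\mu_l$. Hence $P_{lm}\geq0$, and \eqref{cmp} follows from the second inequality in \eqref{dom}. \eop

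We turn to Theorem \ref{tlow}. Fix $\kappa$ and a controller that satisfies \eqref{gain}, and let $\Lambda>0$. In this proof, $O(1)$ denotes quantities bounded independently of $\Lambda$, $T$ and the schedules. If $|\Psi|\leq1$ on an $h$-schedule, the coefficients of $\Psi$ are $O(1)$. Indeed, for $h>0$ the first $p$ points of the schedule range over a compact set of configurations with invertible interpolation matrices, and the case $h=0$ is immediate.

Let $u^0$ be the closed-loop solution for $u[0]=0$ and $w=0$, so that $\Vert u^0[t]\Vert\leq\beta$. For $T>0$, extend the set of numbers $T-t$, where $t\leq T$ is a reading time of this run, to an $h_1$-schedule. Let $\Psi_1$ be the corresponding function. The free solution
\begin{equation*}
u^1[t]=\sum_{n\leq p}c_n^{-1}A_n(\Psi_1)e^{\mu_n(t-T)}\phi_n
\end{equation*}
has the output $e^{-a(T-t)}\Psi_1(T-t)$, whose modulus is at most $1$ at those reading times. Choose $T$ so large that $\Lambda\Vert u^1[0]\Vert\leq1$.

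Run the loop from $\Lambda u^1[0]$, with $w(t)=-\Lambda u^1(x_s,t)$ at those reading times and $w=0$ otherwise. Up to time $T$, the controller receives the same readings as in the first run and takes the same decisions. Hence
\begin{equation*}
u[T]=u^0[T]+\Lambda u^1[T],\qquad\sup_t\Vert u[t]\Vert\leq R:=\beta+G\Lambda.
\end{equation*}
Extend the set of numbers $t-T$, where $t\geq T$ is an update time of this second run, to an $h_2$-schedule. Let $\Psi_2$ be the corresponding function, and put $\chi(t)=e^{-at}\Psi_2(t)$.

For $n\leq p$, $u_n$ is bounded and $\mu_n>0$. So \eqref{mode} gives $u_n(T)=-b_n\int_0^\infty e^{-\mu_nt}U(T+t)dt$, as an improper integral. Multiplying by $\mu_nA_n(\Psi_2)/b_n$ and summing, we obtain
\begin{equation}\label{key}
\Lambda[\Psi_1,\Psi_2]+O(1)=\int_0^\infty\chi'(t)U(T+t)\,dt.
\end{equation}

Suppose that $h_2>0$. Each input value is held for a time at least $h_2$. Thus \eqref{mode} with $n=1$ gives $|U|\lesssim R$, and, applied to the first run, $U(T^-)=O(1)$. After summation by parts, the right side of \eqref{key} equals
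\begin{equation*}
-\chi(0)U(T^-)-\sum_{t_j\geq T}\chi(t_j-T)\big(U(t_j)-U(t_j^-)\big).
\end{equation*}
Since $|\chi(t_j-T)|\leq e^{-a(t_j-T)}$, its modulus is at most $O(1)+e^{o(\kappa)}R$.

Suppose that $h_2=0$. Newman's inequality \cite{newman} states that $\sup_{\mathbb R_+}|\Psi'|\leq11(\sum_{n\leq p}\nu_n)\sup_{\mathbb R_+}|\Psi|$ for $\Psi\in\mathcal E$. It gives $|\chi'|+|\chi''|\lesssim e^{-at}$. Substitute $b_1U=\dot u_1-\mu_1u_1$ in \eqref{key} and integrate by parts. The modulus of the right side is then at most $e^{o(\kappa)}R$.

In both cases, divide \eqref{key} by $\Lambda$, apply Lemma \ref{lpair}, and let $\Lambda\to\infty$. We obtain $G\gtrsim e^{\kappa E(\sigma_1',\sigma_2')}$, uniformly over the controllers. Letting $\sigma_i'\to\sigma_i$ and using the continuity of $E$ finishes the proof. \eop

\medskip
\noindent\textbf{C. Proof of Theorem \ref{tup}}

We track the dependence on $\kappa$ under Assumption \ref{ass}. For fixed parameters, the same steps hold with finite constants and give R2. The main point is the cost of an observer correction in the norm \eqref{norm}. Write $v=(v_1,\dots,v_p)^\top$.

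\begin{lem}\label{ljump}
We have $|v|\lesssim e^{\kappa E}$, and $|e^{A\theta}v|_*\lesssim e^{\kappa E}$ for $0\leq\theta\leq Nh_2$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{ljump}.} The first bound follows from Lemma \ref{lsum}(i) and Proposition \ref{pexp}. For the second, write $h=h_2$ and define $V_j$ by
\begin{equation*}
\sum_{j\geq0}V_je^{-s(j+1)h}=B_h(s)\sum_{n\leq p}\frac{\pi_n}{1-e^{h(s-\mu_n)}},\qquad
\pi_n=\frac{\mu_nh}{e^{\mu_nh}-1}\cdot\frac{e^{\mu_n\theta}}{r_nB_{h_1}'(\mu_n)B_{h}'(\mu_n)}.
\end{equation*}
The right side is rational in $e^{sh}$, has no pole in $\Re s\geq a$, and vanishes as $\Re s\to\infty$. So the expansion exists and converges for $\Re s\geq a$. Its value at $\mu_n$ is $-B_h'(\mu_n)\pi_n/h$. This is exactly the constraint in \eqref{norm} for $X=e^{A\theta}v$.

On $\Re s=a$ we have $|B_h|=1$. Expanding the fractions in geometric series there and using Parseval's identity gives
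\begin{equation*}
e^{-2ah}|e^{A\theta}v|_*^2\leq\sum_{j\geq0}e^{-2a(j+1)h}V_j^2=\sum_{j\geq0}\Big(\sum_{n\leq p}\pi_ne^{-jh\nu_n}\Big)^2 .
\end{equation*}
The inner sum is $J[F]$ for $F=sh(e^{sh}-1)^{-1}e^{s\theta}e^{-jh(s-a)}$. This function is holomorphic near $\Sigma$ and bounded on $\mathcal K$, uniformly in $j$, $\theta$ and large $\kappa$. By Lemma \ref{lsum}(ii), each inner sum is $\lesssim e^{\kappa E}$ in modulus. By Lemma \ref{lsum}(i) and $\nu_p\geq\varepsilon$, it is also at most $e^{C\kappa-jh\varepsilon}$. Use the first bound for $j\leq C\kappa/(h\varepsilon)=O(\kappa^3)$ and the second for the other $j$. \eop

We continue with the theorem. Removing the first entry of the minimizer in \eqref{norm} gives
\begin{equation*}
|Z(h_2;X,KX)|_*\leq e^{ah_2}|X|_*\leq e^{-\eta h_2}|X|_*.
\end{equation*}
Hence $\Gamma(t,h_2,K\hat X(t))\leq0$, and the set in \eqref{stc} is nonempty. All readings lie in $h_1\mathbb N$ and all events in $h_2\mathbb N$, so the solution is obtained uniquely, one interval after another. This proves R1. The Cauchy-Schwarz inequality in \eqref{norm}, with $\nu_p\geq\varepsilon$, also gives $|X|\lesssim|X|_*$.

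Put $\Delta=\Vert w\Vert_\infty+\Vert f\Vert_\infty$. Let $\mathcal R(t)$ stand for any term $Me^{-\alpha t}(\Vert u[0]\Vert+m_0)$, where $M$ may depend on the parameters.

\textit{Observer error.} The error $\tilde u=u-\hat u$ does not depend on $U$. Its modes with $n>p$ are never corrected, and they satisfy $\mu_n\leq a-\varepsilon$ and $\sum_{n>p}|\mu_n+\alpha|^{-1}\leq C$. Their contributions to $\Vert\tilde u[t]\Vert$ and, for $t\geq h_1$, to $|\tilde u(x_s,t)|$ are therefore at most $\mathcal R(t)+C\Delta$.

Let $\tilde X_j$ collect the first $p$ modes of $\tilde u$ just before the $j$-th reading. With $\mathsf A=e^{Ah_1}$ and $\mathsf c=(c_1,\dots,c_p)$,
\begin{equation*}
\tilde X_{j+1}=\mathsf A(\tilde X_j-h_1v\iota_j)+f_j,\qquad\iota_j=B_{h_1}(\infty)(\mathsf c\tilde X_j+w_j),\qquad|f_j|+|w_j|\leq\mathcal R(jh_1)+C\Delta.
\end{equation*}
In the variable $\zeta=e^{sh_1}$, partial fractions give
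\begin{equation*}
1/B_{h_1}=1/B_{h_1}(\infty)+h_1\mathsf c(\zeta-\mathsf A)^{-1}\mathsf Av.
\end{equation*}
Hence the eigenvalues of the error recursion are $e^{(a-\nu_m)h_1}$, $m\leq p$, and its transfer functions are given by
\begin{equation*}
\iota=B_{h_1}\big(w+\mathsf c(\zeta-\mathsf A)^{-1}f\big),\qquad\tilde X=(\zeta-\mathsf A)^{-1}(f-h_1\mathsf Av\iota).
\end{equation*}
On the circle $|\zeta|=e^{ah_1}$ we have $|B_{h_1}|=1$ and $|(\zeta-\mathsf A)^{-1}|\lesssim1$. By Cauchy's estimates, the impulse responses are $\lesssim e^{ajh_1}$ for $\iota$ and $\lesssim(1+|v|)e^{ajh_1}$ for $\tilde X$. Summing them and using Lemma \ref{ljump}, we get
\begin{equation}\label{err}
|\iota_j|\leq\mathcal R(jh_1)+e^{o(\kappa)}\Delta,\qquad\Vert\tilde u[t]\Vert\leq\mathcal R(t)+e^{\kappa E+o(\kappa)}\Delta.
\end{equation}

\textit{Observer state.} The \textit{decision times} are the points of $h_2\mathbb N$ for the PETC and the events for the STC. Let $t$ and $t+\theta$ be consecutive decision times. Under both rules, $h_2\leq\theta\leq Nh_2$ and $\Gamma(t,\theta,U(t))\leq0$. Therefore
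\begin{equation*}
|\hat X(t+\theta)|_*\leq e^{-\eta\theta}|\hat X(t)|_*+m_0e^{-\alpha t}+h_1\sum_{t<jh_1\leq t+\theta}|e^{A(t+\theta-jh_1)}v|_*\,|\iota_j|.
\end{equation*}
Since $\eta>\alpha$, iteration with Lemma \ref{ljump} and \eqref{err} gives $|\hat X(t)|_*\leq\mathcal R(t)+e^{\kappa E+o(\kappa)}\Delta$ at all decision times.

Solving the first component of $Z(\theta;\hat X(t),U(t))$ for $U(t)$, and using $\Gamma\leq0$, gives $|U(t)|\lesssim|\hat X(t)|_*+m_0e^{-\alpha t}$. So $|U|$ obeys a bound of the same form at all times. By \eqref{mode}, \eqref{obs} and the bound on $|v|$, so does $|\hat X|$. The modes of $\hat u$ with $n>p$ are driven by $U$ alone, and $\sum_{n>p}|b_n|/|\mu_n+\alpha|\leq C$, so their norm obeys such a bound too. Together with \eqref{err}, this proves R2 and R3. \eop

\medskip
\noindent\textbf{D. Proof of Theorem \ref{tbs}}

We use only the following facts from \cite{anti,col}. The control gain and the observer gains come from Volterra transformations onto heat equations without reaction. These target systems keep the boundary condition at $x=0$ and have Robin coefficients $q_c,q_o\in[0,q]$ at $x=1$. Let $D_c$ and $D_o$ be the function $D$ in \eqref{D}, with $(\lambda,q)$ replaced by $(0,q_c)$ and $(0,q_o)$.

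The control transformation sends $e(\cdot;s)$ to its counterpart for $\lambda=0$. The gain is chosen so that $e_x(1;s)+qe(1;s)-\int_0^1ke\,dx$ is the Robin boundary value of that image, which is $D_c(s)$. With $k_n=\langle k,\phi_n\rangle$, this is the first of the identities
\begin{equation*}
1-\sum_n\frac{k_nb_n}{s-\mu_n}=\frac{D_c(s)}{D(s)},\qquad1+\sum_n\frac{c_nl_n}{s-\mu_n}=\frac{D_o(s)}{D(s)}.
\end{equation*}
In the second, $l_n$ is the $n$-th modal coefficient of the output injection, boundary term included. It follows in the same way, because the adjoint of the observer error system is a backstepping state-feedback loop actuated at $x_s$ \cite{sk}.

Taking residues determines $k_n$ and $l_n$. For zero initial data and real $s>\mu_1$, the Laplace transform of the innovation $y-\hat u(x_s,\cdot)$ is $(D/D_o)w(s)$. Consequently,
\begin{equation}\label{bs}
U(s)=-\frac{D(s)^2}{D_c(s)D_o(s)}H(s)\,w(s),\qquad H(s)=\sum_n\frac{d_n}{s-\mu_n},\qquad d_n=\frac{D_c(\mu_n)D_o(\mu_n)}{r_nD'(\mu_n)^2}.
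\end{equation}
Suppose that \eqref{gain} holds. By linearity, the response to $u[0]=0$ and $w\equiv1$ satisfies $|u_1|\leq G$. Take $s=\lambda\kappa^2$, where $D^2/(D_cD_o)\approx1$. Then \eqref{mode} and \eqref{bs} give $G\gtrsim|H(s)|$.

If $\mu_n\leq0$, then $0\leq\omega_n-\sqrt{\omega_n^2-\kappa^2}\leq\kappa^2/\omega_n$. Using $D(\mu_n)=0$, we find that $|D_c(\mu_n)|$ and $|D_o(\mu_n)|$ are at most $C(1+q)\kappa^2$ in the Neumann case and $C(1+q)\kappa^2/\omega_n$ in the Dirichlet case. By \eqref{D}, $|r_nD'(\mu_n)^2|^{-1}$ is at most $2\varepsilon$ and $2\varepsilon\omega_n^2$, respectively. Hence $|d_n|\lesssim1$, and the moduli of these terms of $H(s)$ add up to $\lesssim1$.

In the collocated case, the terms with $\mu_n>0$ are positive and $d_1\approx e^{2\kappa}$. Thus $G\gtrsim e^{2\kappa}$.

In the anti-collocated case, the terms of $H(s)$ are the residues at $\mu=\mu_n$ of $D_c(\mu)D_o(\mu)/\big(D(\mu)(s-\mu)\big)$. Integrate over the ellipse
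\begin{equation*}
\mu=\frac\lambda4(\zeta+\zeta^{-1})^2,\qquad\zeta=\varrho e^{i\theta},\quad|\theta|\leq\frac\pi2,\quad\varrho=\sqrt3+O(1/\kappa),
\end{equation*}
which encloses all positive $\mu_n$ and does not enclose $s$. On it, $\sqrt{\mu/\varepsilon}=\kappa(\zeta+\zeta^{-1})/2$ and $\gamma=\kappa(\zeta-\zeta^{-1})/2$. Write
\begin{equation*}
2D(\mu)=(\gamma+q)e^\gamma(1+\Theta),\qquad\Theta=e^{-2\gamma}\frac{q-\gamma}{q+\gamma},
\end{equation*}
and choose $\varrho$ so that $\Theta=1$ at $\theta=\pm\pi/2$. Then $\arg\Theta=O(1/\kappa)$ where $\Re\gamma\leq1$, and $|\Theta|\leq e^{-2}$ elsewhere. So $|1+\Theta|\geq1/2$ on the ellipse.

The exponential factor of the integrand is
\begin{equation*}
\exp\big(\kappa(\zeta+3/\zeta)/2\big)=\exp\big((\sqrt3+o(1))\kappa\cos\theta+O(|\theta|)\big).
\end{equation*}
The remaining factor, including $d\mu/d\theta$, is $\lesssim1$ everywhere. Near $\theta=0$ its modulus is $\approx1$ and its logarithmic derivative is bounded. By Laplace's method, the modulus of the integral is $\approx e^{\sqrt3\kappa}$. Thus $G\gtrsim e^{\sqrt3\kappa}$. \eop

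\end{document}
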